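# MONOTONIC STOCHASTIC SEARCH BEYOND THE LARGEST HESSIAN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to find a stationary point of a non-convex function $f:\mathbb R^d\to\mathbb R$ by comparing function values. For an $L$-smooth objective with initial gap $\Gamma$, Monotonic Stochastic Search (MSS) reaches $\mathbb E\|\nabla f\|\le\varepsilon$ after $\mathcal O(dL\Gamma/\varepsilon^2)$ comparisons. Later bounds replace $dL$ by a sum of Hessian eigenvalues, but remain linear in the largest one. We show that the $k$ largest eigenvalues can be removed from the bound, however large they are and however their eigenvectors vary. If $\Lambda$ bounds the remaining curvature, a monotone subspace variant of MSS needs
$$\widetilde{\mathcal O}\big((k+1)\Lambda\Gamma/\varepsilon^2+(k+1)^2\big)$$
comparisons, with $L$ and $d$ entering otherwise only through logarithms. The case $k=0$, $\Lambda=2dL$ recovers the MSS rate with no logarithmic loss. The bound persists when the $k$ eigenvalues are infinite. In particular, the $d/\varepsilon^2$ complexity extends, up to logarithms, to non-smooth objectives such as the maximum of a fixed number of smooth functions, without access to the pieces. Finally, we prove a lower bound for all randomized comparison algorithms. In the non-smooth setting and in high dimension, it matches the upper bound up to logarithms, jointly in $k$, $\Lambda$, $\Gamma$ and $\varepsilon$.

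## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be lower bounded, and let $\theta^1$ satisfy $f(\theta^1)-\inf f\le\Gamma$. An exact ranking oracle receives two points and reports which has the smaller value. We want to reach an approximately stationary point with few calls to this oracle.

For $L$-smooth objectives, two families of methods achieve complexity $\mathcal O(dL\Gamma/\varepsilon^2)$. Random finite differences use function values (Nesterov & Spokoiny, 2017). Stochastic direct search uses only comparisons, as in the stochastic three-point method (STP) of Bergou et al. (2020). Our starting point is the MSS algorithm of Anonymous (n.d.), which draws $s_t\sim\mathcal N(0,I_d)$ and keeps the better of $\theta^t$ and $\theta^t+\alpha_ts_t$. Their Theorem 2 states that, with $\alpha_t=\alpha_0/\sqrt{dt}$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|=\mathcal O\Big(\Big(\frac\Gamma{\alpha_0}+L\alpha_0\Big)\sqrt{\frac dT}\Big).\tag{1}$$

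On the whole $L$-smooth class, this complexity is optimal in high dimension, even with exact values (Xia & Yuan, 2026). Recent work has therefore looked for a smaller quantity to put in place of $dL$. El Bakkali et al. (2026) replace $d$ by the dimension of an active subspace. Yue et al. (2023) and Anonymous (2026) use sums of absolute Hessian eigenvalues. Peng et al. (2026) show that, for STP, $dL$ can be replaced by $L$ plus a pointwise bound on the sum of the positive eigenvalues. A single stiff direction makes all these bounds large, and a single convex kink makes them infinite. Penalty terms and worst-case objectives produce exactly such directions.

**Contributions & Related Work.**

- **Removing the largest eigenvalues.** We introduce subspace MSS (sMSS, Algorithm 1) and prove the analogue of (1) for it (Theorem 1). Suppose, for example, that all Hessian eigenvalues lie in $[-\rho,\rho]$, except for $k$ that lie in $[\rho,L]$. Then the coefficient of $\Gamma/\varepsilon^2$ is $dL$ in (1), $kL+d\rho$ in the trace bounds, and $\widetilde{\mathcal O}((k+1)d\rho)$ here. With gradients, acceleration reduces $L$ to $\sqrt{L\rho}$ (Carmon et al., 2018). The idea of discarding the top of the spectrum in a non-convex rate appears in Doikov et al. (2024), who use gradients, Hessian eigenvectors and a Lipschitz Hessian. We need none of these.

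- **The same rate without smoothness.** Theorem 2 finds a point within distance $\delta$ of an $\varepsilon$-stationary point, with polylogarithmic dependence on $1/\delta$ and on the Lipschitz constant. For general Lipschitz functions this task is intractable (Kornowski & Shamir, 2022). For the weaker Goldstein criterion, the known bounds scale as $\delta^{-1}\varepsilon^{-3}$, using values (Kornowski & Shamir, 2024) or noisy comparisons with a known link (Chayti et al., 2026). For weakly convex functions, Davis et al. (2022) use $\widetilde{\mathcal O}(d\Gamma/(\delta\varepsilon))$ full gradients. Rates of order $\varepsilon^{-2}$ are also known from first-order information for explicit compositions (Drusvyatskiy & Paquette, 2019) and piecewise smooth functions (Zhang & Sra, 2025).

- **A matching lower bound.** Theorem 3 shows that the factor $k+1$ is necessary, up to a logarithm. For $k=0$, the corresponding bound is due to Peng et al. (2026), whose choice of scaling we follow. Our averaging over the pieces of a maximum is in the spirit of the symmetrization method of Phillips et al. (2012). Related lower bounds for convex minimization from exact values appear in Zhang et al. (2026).

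- **Technique.** The main step is Lemma 2: under a condition on eigenvalues alone, approximate stationarity in a random subspace of dimension about $k$ implies approximate stationarity in $\mathbb R^d$. Random subspaces have been used in direct search (Roberts & Royer, 2023), in global optimization (Cartis et al., 2023), and together with duality for low-rank convex problems (Zhang et al., 2013). Our inner solver is assembled from known parts. These are the center-of-gravity method, the recovery of gradient directions by comparisons (Karabag et al., 2021; Zhang & Li, 2024), and the random perturbation of Lee et al. (2018). Its repeated use relies on an inexact form of the monotonicity of slopes along ball-proximal steps (see Gruntkowska et al., 2025).

## 2 CONVERGENCE ANALYSIS FOR THE CLASS OF FUNCTIONS WITH $k$ STIFF DIRECTIONS

Norms are Euclidean or operator norms, $B(u,r)$ is a closed ball, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A function $\phi$ is $\zeta$-weakly convex if $\phi+\frac\zeta2\|\cdot\|^2$ is convex. The letter $C$ denotes an absolute constant.

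### 2.1 The function class

Fix $k\in\{0,\dots,d\}$ and $\Lambda>0$, and write $\ell:=\Lambda/(k+1)$.

**Assumption 1.** *There is a matrix $A\succeq0$ with $\operatorname{tr}A\le\Lambda$ and $\|A\|\le\ell$ such that $F(\theta):=f(\theta)+\frac12\theta^\top A\theta$ is a pointwise limit of convex $C^2$ functions $F_n$ satisfying*
$$\sum_{i>k}\lambda_i\big(\nabla^2F_n(\theta)\big)\le\Lambda\qquad\text{for all }\theta\in\mathbb R^d.$$

The limit is there to admit non-smooth functions. The algorithm does not know $A$. We write $\partial f(\theta)=\partial F(\theta)-A\theta$, which is the Clarke subdifferential.

**Examples.** Cases 1–4 satisfy Assumption 1 with $A=\rho I$ and $\Lambda=2d\rho$.

1. Any $\rho$-smooth function, with $k=0$. To see this, mollify $f$.
2. Any $C^2$ function whose Hessian, at each point, has no eigenvalue below $-\rho$ and at most $k$ eigenvalues above $\rho$.
3. Any $f=g+h\circ c$, where $h:\mathbb R^k\to\mathbb R$ is convex, $g$ and $c$ are $C^2$, and $g+\langle y,c\rangle$ is $\rho$-smooth for every subgradient $y$ of $h$. After mollifying $h$, the Hessian is a positive semidefinite matrix of rank at most $k$ plus a matrix of norm at most $\rho$, so Weyl's inequality applies. This covers the maximum of $k$ functions that are $C^2$ and $\rho$-smooth, their soft maximum at any temperature, and exact penalties for $k$ constraints.
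4. Any $\rho$-weakly convex function, with $k=d$.
5. Any $f(\theta)=g(\theta)+h(V\theta)$, where $V\in\mathbb R^{k\times d}$, $h$ is convex, and $g$ is $C^2$ with $-A\preceq\nabla^2g\preceq A$. Here $\Lambda=\max\{2\operatorname{tr}A,(k+1)\|A\|\}$ works, and it need not grow with $d$.

### 2.2 Convergence analysis for sMSS algorithm

The method uses the following low-dimensional subroutine.

**Lemma 1.** *Let $\phi:\mathbb R^m\to\mathbb R$, $r>0$ and $\tau\in(0,\frac12]$. There is a randomized procedure $\mathrm{Ball}(\phi,u,r,\tau)$ that makes $\mathcal O(m^2\log^2(m/\tau))$ comparisons and returns $u^+\in B(u,r)$ with $\phi(u^+)\le\phi(u)$. If $\phi$ is $\zeta$-weakly convex, and $M$-Lipschitz on $B(u,2r)$, then*
$$\mathbb E\,\phi(u^+)\le\min_{B(u,r)}\phi+8\zeta r^2+8\tau Mr.$$
*The procedure uses neither $\zeta$ nor $M$.*

sMSS replaces the single Gaussian direction of MSS by $m$ directions and searches their span over shrinking balls.

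**Algorithm 1** Subspace Monotonic Stochastic Search (sMSS)

1. **Input:** initial point $\theta^1$, step sizes $\{\alpha_t\}_{t\ge1}$, integer $k$, precision $\kappa\ge2$.
2. Set $m=\lceil\max\{100(k+1),\,64\ln(2\kappa)\}\rceil$, $J=\lceil\log_2\kappa\rceil$ and $\tau=1/(240J\kappa)$.
3. **For** $t=1,2,\dots$:
   - Draw $S_t\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries.
   - Set $\phi_t(u)=f(\theta^t+\alpha_tS_tu)$ and $u_0=0$.
   - For $j=0,\dots,J-1$, set $u_{j+1}=\mathrm{Ball}(\phi_t,u_j,2^{-j},\tau)$.
   - Set $\theta^{t+1}=\theta^t+\alpha_tS_tu_J$.

The values $f(\theta^t)$ never increase. One iteration costs $\mathcal O(m^2\log^3(m\kappa))$ comparisons, where $m=\mathcal O(k+\log\kappa)$.

The inner loop makes the projected gradient $S_t^\top\nabla f$ small. For a fixed vector, a small projection would imply a small norm. Here, however, the point has been chosen precisely to make the projection small, so we need a statement that is uniform over the search region.

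**Lemma 2.** *Let Assumption 1 hold. Fix $\theta\in\mathbb R^d$, $\alpha>0$ and $m\ge100(k+1)$, and let $S\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries. Then $\xi:=\|S^\top AS\|$ satisfies $\mathbb E\xi\le5\ell$. With probability at least $1-e^{-m/32}$, for all $u\in B(0,2)$ and all $v\in\partial f(\theta+\alpha Su)$,*
$$\|v\|\le4\|S^\top v\|+\frac{\big(f(\theta)-f(\theta+\alpha Su)\big)_+}{\alpha}+\alpha(9\xi+2\ell).$$

The proof does not identify a stiff subspace. Passing to a Moreau envelope caps the $k$ large eigenvalues. Convex duality then turns the resulting trace bound into a bound on the Gaussian width of the relevant subgradients.

To treat smooth and non-smooth objectives together, define for $\beta>0$
$$\mathcal R_\beta(\theta):=\inf_{y\in\mathbb R^d}\big\{\operatorname{dist}(0,\partial f(y))+\beta\|y-\theta\|\big\}.$$
If $f$ is $L$-smooth, then $\mathcal R_L(\theta)=\|\nabla f(\theta)\|$. Lemmas 1 and 2 lead to the following descent inequality.

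**Lemma 3.** *Let Assumption 1 hold, let $\{\theta^t\}$ be generated by Algorithm 1, and put $D_t=f(\theta^t)-f(\theta^{t+1})$.*

*(i) If $f$ is $L$-smooth and $\kappa\ge dL/\ell$, then*
$$\mathbb E\|\nabla f(\theta^{t+1})\|\le\frac{6\,\mathbb ED_t}{\alpha_t}+1300\,\ell\alpha_t+\frac{\mathbb E\|\nabla f(\theta^t)\|}\kappa.$$

*(ii) If $f$ is $G$-Lipschitz and $\kappa\ge\sqrt d\,\beta/\ell$, then*
$$\mathbb E\,\mathcal R_\beta(\theta^{t+1})\le\frac{6\,\mathbb ED_t}{\alpha_t}+1300\,\ell\alpha_t+\frac{\sqrt d\,G}\kappa.$$

**Diminishing step sizes.** Summing part (i) gives our main result.

**Theorem 1.** *Let $f$ be $L$-smooth and satisfy Assumption 1. Run Algorithm 1 with $\kappa\ge\max\{2,dL/\ell\}$ and $\alpha_t=\alpha_0/\sqrt t$, for any $\alpha_0>0$. For all $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{t+1})\|\le C\Big(\frac\Gamma{\alpha_0}+\frac{\Lambda\alpha_0}{k+1}\Big)\frac1{\sqrt T}.$$

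**$\varepsilon$-complexity.** Take $\alpha_0=\sqrt{\Gamma/\ell}$, $\kappa=\max\{2,dL/\ell\}$ and $T=\lceil4C^2\ell\Gamma/\varepsilon^2\rceil$. An iterate $\hat\theta$ drawn uniformly from $\theta^2,\dots,\theta^{T+1}$ satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le\varepsilon$. The number of comparisons is
$$\widetilde{\mathcal O}\Big(\frac{(k+1)\Lambda\Gamma}{\varepsilon^2}+(k+1)^2\Big),\tag{2}$$
where $\widetilde{\mathcal O}$ hides a fixed power of $\log((k+1)\kappa)$. This factor does not depend on $\varepsilon$.

**Remark 1.** For an arbitrary $L$-smooth function, take $k=0$, $\Lambda=2dL$ and $\kappa=2$. Each iteration then costs a constant number of comparisons. Replacing $\alpha_0$ by $\alpha_0/\sqrt d$ in Theorem 1 gives the rate (1).

### 2.3 Convergence analysis for sMSS algorithm in the non-smooth setting

Call $\theta$ *$(\delta,\varepsilon)$-stationary* if some $y\in B(\theta,\delta)$ satisfies $\operatorname{dist}(0,\partial f(y))\le\varepsilon$. This holds whenever $\mathcal R_{\varepsilon/\delta}(\theta)<\varepsilon$.

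**Theorem 2.** *Let $f$ be $G$-Lipschitz and satisfy Assumption 1. Run Algorithm 1 with $\kappa\ge\max\{2,\sqrt d\,\beta/\ell\}$ and $\alpha_t=\alpha_0/\sqrt t$. For all $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_\beta(\theta^{t+1})\le C\Big(\frac\Gamma{\alpha_0}+\frac{\Lambda\alpha_0}{k+1}\Big)\frac1{\sqrt T}+\frac{\sqrt d\,G}\kappa.$$

**$\varepsilon$-complexity.** Take $\beta=\varepsilon/\delta$, $\alpha_0=\sqrt{\Gamma/\ell}$, $T=\lceil64C^2\ell\Gamma/\varepsilon^2\rceil$ and
$$\kappa=\max\big\{2,\ \sqrt d\,\varepsilon/(\ell\delta),\ 4\sqrt d\,G/\varepsilon\big\}.$$
Then $\mathbb E\mathcal R_\beta(\hat\theta)\le\varepsilon/2$, so $\hat\theta$ is $(\delta,\varepsilon)$-stationary with probability at least $\frac12$. The number of comparisons is again (2). For $\varepsilon^2\le\rho\Gamma$, it is $\widetilde{\mathcal O}((k+1)d\rho\Gamma/\varepsilon^2)$ in Example 3 and $\widetilde{\mathcal O}(d^2\rho\Gamma/\varepsilon^2)$ for every Lipschitz $\rho$-weakly convex function.

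**Remark 2 (MSS itself does not satisfy this bound).** Let $P$ be the Huber function, with $P(x)=\frac12\|x\|^2$ for $\|x\|\le2$ and $P(x)=2\|x\|-2$ otherwise. For $1\le k<d$, start at the origin on
$$f(\theta)=K\max_{i\le k}|\theta_i|+P(\theta_{k+1}-1).$$
Here $\Lambda=1$ and $\Gamma=\frac12$, and the origin is not $(\frac14,\frac12)$-stationary. Convexity gives
$$f(\alpha s)\ge f(0)+|\alpha|\Big(K\max_{i\le k}|s_i|-|s_{k+1}|\Big).$$
Thus a Gaussian line contains another point as good as the origin with probability at most $\mathbb E(|s_{k+1}|/K)^k\le(\sqrt k/K)^k$. Whatever their step sizes, MSS and STP stay at the origin for $\lfloor\frac12(K/\sqrt k)^k\rfloor$ iterations with probability at least $\frac12$. The cost of sMSS is polylogarithmic in $K$.

### 2.4 Lower bound for comparison-based algorithms

The algorithms considered here may be randomized and adaptive, may query anywhere, and are told of ties.

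**Theorem 3.** *Let $n=\min\{d,\lfloor\Lambda\Gamma/(32\varepsilon^2)\rfloor\}$. Assume that*
$$n\ge\max\{400,32k\},\qquad G\ge700(k+1)^{3/2}\varepsilon,\qquad\delta\le\frac{\Gamma}{288\,\varepsilon}.$$
*Suppose that an algorithm makes at most $Q$ comparisons and returns a $(\delta,\varepsilon)$-stationary point with probability at least $\frac12$, for every convex $G$-Lipschitz $f$ that satisfies Assumption 1 and $f(0)-\inf f\le\Gamma$. Then*
$$Q\ge\frac{(k+1)\,n}{400\ln\big(e(k+1)\big)}.$$

Under these conditions and for $d\ge\Lambda\Gamma/(32\varepsilon^2)$, Theorems 2 and 3 show that the comparison complexity of the class is $\widetilde\Theta((k+1)\Lambda\Gamma/\varepsilon^2)$.

**Remark 3 (Scope).** For $k\ge1$ the hard instances are non-smooth, so we do not claim that the factor $k+1$ is needed in Theorem 1. Nor do we show that (2) is tight in lower dimension. Assumption 1 charges negative curvature through one fixed matrix, whereas the trace condition of Peng et al. (2026) does not charge it, so neither class contains the other. We count only comparisons: the constants are large, and the subroutine computes centroids in dimension $m$. It also compares very close points, so the results do not extend directly to oracles that become uninformative near ties.

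## REFERENCES

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under double-blind review, n.d.

Anonymous. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 2018.

C. Cartis, E. Massart, and A. Otemissov. Global optimization using random embeddings. *Mathematical Programming*, 2023.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

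N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*, 2024.

D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.

T. El Bakkali, R. Bouftini, Q. Zhang, and O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: A new algorithm, convergence theory, and applications. arXiv preprint, 2025.

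M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

J. M. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.

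L. Roberts and C. W. Royer. Direct search based on probabilistic descent in reduced spaces. *SIAM Journal on Optimization*, 2023.

Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv preprint, 2024.

H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.

Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. arXiv preprint, 2025.

## A APPENDIX

### A.1 Analysis of the low-dimensional search

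**Proof of Lemma 1.** By translating and scaling, assume that $u=0$ and $r=1$. Put
$$N=\lceil3m\ln(1/\tau)\rceil,\qquad a=\tau/m,\qquad\gamma=a^4/N,\qquad M'=M+2\zeta.$$
The function $\psi=\phi+\frac\zeta2\|\cdot\|^2$ is convex, and it is $M'$-Lipschitz on $B(0,2)$.

*Step 1: $\phi$ is almost linear near a random point.* Fix $c\in B(0,1)$ and draw $z$ uniformly from $c+[-a,a]^m$, so that $\|z-c\|\le\tau$. Almost surely, $g=\nabla\phi(z)$ exists and $\|g\|\le M$. Define
$$\omega=\zeta\gamma+\frac1\gamma\sum_{j=1}^m\big[\psi(z+\gamma e_j)+\psi(z-\gamma e_j)-2\psi(z)\big].$$
The map $w\mapsto\psi(z+\gamma w)-\psi(z)-\gamma\langle\nabla\psi(z),w\rangle$ is convex and nonnegative. On the unit $\ell_1$ ball it is therefore at most the sum of its values at the vertices $\pm e_j$. Hence
$$|\phi(z+\gamma w)-\phi(z)-\gamma\langle g,w\rangle|\le\gamma\omega\qquad\text{whenever }\|w\|_1\le1.\tag{3}$$
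An $M'$-Lipschitz function $\chi$ of one variable satisfies
$$\int_{-a}^a[\chi(s+\gamma)+\chi(s-\gamma)-2\chi(s)]\,ds=\Big(\int_a^{a+\gamma}-\int_{-a}^{-a+\gamma}\Big)[\chi(s)-\chi(s-\gamma)]\,ds\le2M'\gamma^2.$$
Applying this along each coordinate and using $\tau\le\frac12$, we get
$$\mathbb E\omega\le\zeta\gamma+\frac{mM'\gamma}a\le\frac{\tau M'}{3m^2N}.\tag{4}$$

*Step 2: recovering the direction of $g$.* By (3), comparing $z+\gamma w$ with $z$ certifies either $\langle g,w\rangle\ge-\omega$ or $\langle g,w\rangle\le\omega$. We call this testing $w$.

First test each $e_j$. This gives $b_j\in\{\pm e_j\}$ such that $p_j:=\langle g,b_j\rangle\ge-\omega$.

Next scan the indices, keeping a current winner $i$ and testing $(b_j-b_i)/2$ for each challenger $j$. The winner of a test has $p$-value at least that of the loser minus $2\omega$. So the final winner $j^*$ satisfies $p_j-p_{j^*}\le2m\omega$ for all $j$.

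Finally, for each $j\ne j^*$, bisect $[0,1]$ by testing $(b_j-sb_{j^*})/2$ at the midpoint $s$. This maintains an interval $[s^-,s^+]$ with
$$p_j-s^-p_{j^*}\ge-2m\omega,\qquad p_j-s^+p_{j^*}\le2m\omega.$$
Stop when its length is at most $\tau/m$, and set $s_j=s^-$. Then $|p_j-s_jp_{j^*}|\le2m\omega+\tau M/m$.

Put $s_{j^*}=1$ and $\nu=\sum_js_jb_j\ne0$. Since $p_{j^*}\ge-\omega$,
$$\|g-(p_{j^*})_+\nu\|\le\eta:=3m^2\omega+\tau M.\tag{5}$$
Computing $\nu$ takes $\mathcal O(m\log(m/\tau))$ comparisons.

*Step 3: cutting planes.* Let $K_1=B(0,1)$. For $i=1,\dots,N$, let $c_i$ be the centroid of $K_i$. Apply Steps 1 and 2 at $c_i$ to obtain $z_i,g_i,\nu_i,\eta_i$, and set
$$K_{i+1}=\{y\in K_i:\langle\nu_i,y-c_i\rangle\le0\}.$$
The procedure returns the best of $c_1,\dots,c_N$. Since $c_1=0$, it is monotone, and its cost is as claimed. By (4) and (5), $\mathbb E\max_i\eta_i\le2\tau M'$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Thus $\operatorname{vol}K_{N+1}<\tau^m\operatorname{vol}K_1$. Let $u^*$ minimize $\phi$ on $K_1$. Some point $y\in(1-\tau)u^*+\tau K_1$ must have been removed, say at step $i$. It satisfies $\phi(y)\le\phi(u^*)+2\tau M$ and $\langle\nu_i,y-c_i\rangle>0$. By (5),
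$$\langle g_i,y-z_i\rangle\ge-2\eta_i-\tau M.$$
Weak convexity and $\|y-z_i\|\le\frac52$ give $\phi(z_i)\le\phi(y)+2\eta_i+\tau M+4\zeta$. Consequently,
$$\phi(u^+)\le\phi(c_i)\le\phi(u^*)+4\tau M+4\zeta+2\max_i\eta_i.$$
The expected excess is at most $4\tau M+4\zeta+4\tau M'\le8\tau M+8\zeta$. $\square$

### A.2 Stationarity in a random subspace

For a nonempty bounded set $U\subset\mathbb R^d$, let $w(U)=\mathbb E\sup_{g\in U}\langle g,s\rangle$, where $s\sim\mathcal N(0,I_d)$. Let $W\in\mathbb R^{d\times m}$ have independent standard normal entries. We use two standard consequences of Gordon's comparison inequalities (Gordon, 1985; 1988) and Gaussian concentration.

- **(G1)** For $U\subset\mathbb S^{d-1}$ and $\varrho>0$, with probability at least $1-e^{-\varrho^2/2}$ we have $\inf_{g\in U}\|W^\top g\|\ge\sqrt{m-1}-w(U)-\varrho$.
- **(G2)** The variable $\|A^{1/2}W\|$ has mean at most $\sqrt{\operatorname{tr}A}+\sqrt{m\|A\|}$ and variance at most $\|A\|$.

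Fix $\theta$, and define the convex function $\Phi$ and its conjugate by
$$\Phi(z)=f(\theta+z)-f(\theta)+\tfrac12z^\top Az,\qquad\Phi^*(g)=\sup_z\{\langle g,z\rangle-\Phi(z)\}.$$

**Lemma 4.** *Let Assumption 1 hold and let $a,b>0$. If $K(a,b):=\{g:\Phi^*(g)\le a,\ \|g\|\le b\}$ is nonempty, then*
$$w(K(a,b))\le b\sqrt k+\sqrt{2a\Lambda}.$$

**Proof of Lemma 4.** The convex functions $\Phi_n(z)=F_n(\theta+z)-F_n(\theta)-\langle A\theta,z\rangle$ converge to $\Phi$ pointwise, and hence locally uniformly. For $\mu>0$, consider their Moreau envelopes
$$E_n(z)=\min_y\Big\{\Phi_n(y)+\frac{\|y-z\|^2}{2\mu}\Big\},$$
and let $E$ be the envelope of $\Phi$.

The minimizer $y_n(z)$ solves $y+\mu\nabla\Phi_n(y)=z$, and $\nabla E_n(z)=\nabla\Phi_n(y_n(z))$. By the inverse function theorem, $E_n$ is $C^2$ and
$$\nabla^2E_n(z)=H(I+\mu H)^{-1},\qquad H=\nabla^2\Phi_n(y_n(z)).$$
Its $i$-th eigenvalue lies between $0$ and $\min\{\lambda_i(H),1/\mu\}$. Therefore $\operatorname{tr}\nabla^2E_n\le k/\mu+\Lambda$.

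Gaussian integration by parts gives $\frac{d}{dt}\mathbb EE_n(\sqrt t\,s)=\frac12\mathbb E\operatorname{tr}\nabla^2E_n(\sqrt t\,s)$. Since $E_n(0)\le\Phi_n(0)=0$, for every $\sigma>0$,
$$\mathbb EE_n(\sigma s)\le\frac{\sigma^2}2\Big(\frac k\mu+\Lambda\Big).\tag{6}$$

The vectors $\nabla\Phi_n(0)$ are bounded, so $\Phi_n(y)\ge-c\|y\|$ with $c$ independent of $n$. For fixed $z$, the minimizers $y_n(z)$ therefore stay bounded, and $E_n(z)\to E(z)$. Moreover, $E_n(z)\ge-c\|z\|-\mu c^2/2$. By Fatou's lemma, (6) also holds for $E$.

For every $g$, the inequality $\Phi(y)\ge\langle g,y\rangle-\Phi^*(g)$ implies $E(z)\ge\langle g,z\rangle-\Phi^*(g)-\frac\mu2\|g\|^2$. Take the supremum over $g\in K(a,b)$ at $z=\sigma s$ and apply (6):
$$w(K(a,b))\le\frac{\mu b^2}{2\sigma}+\frac{\sigma k}{2\mu}+\frac a\sigma+\frac{\sigma\Lambda}2.$$
The infimum of the first two terms over $\mu$ is $b\sqrt k$. The infimum of the last two over $\sigma$ is $\sqrt{2a\Lambda}$. $\square$

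**Proof of Lemma 2.** Write $S=W/\sqrt m$. Since $\operatorname{tr}A\le m\ell$ and $\|A\|\le\ell$, (G2) gives $\mathbb E\xi\le(4m\ell+\ell)/m\le5\ell$.

Consider the closed, non-random set
$$\mathcal G=\{g:\|g\|\ge\ell\alpha,\ \Phi^*(g)\le\alpha\|g\|\}.$$
Suppose it is nonempty, and let $g_0$ be an element of least norm $b\ge\ell\alpha$. For $g\in\mathcal G$, put $p=b/\|g\|\in(0,1]$ and $g'=pg+(1-p)g_0$. Convexity of $\Phi^*$ gives $g'\in K(2\alpha b,2b)$, and
$$\frac g{\|g\|}=\frac{g'}b-(1-p)\frac{g_0}b.$$
By Lemma 4, the set $U=\{g/\|g\|:g\in\mathcal G\}$ satisfies
$$w(U)\le2\sqrt k+2\sqrt{\alpha\Lambda/b}+\frac1{\sqrt{2\pi}}\le4.5\sqrt{k+1}\le0.45\sqrt m.$$
Apply (G1) with $\varrho=\sqrt m/4$, noting that $\sqrt{m-1}\ge0.99\sqrt m$. With probability at least $1-e^{-m/32}$, we have $\|S^\top g\|\ge\|g\|/4$ for all $g\in\mathcal G$. This also holds trivially when $\mathcal G$ is empty. On this event,
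$$\|g\|\le\max\{4\|S^\top g\|,\ \Phi^*(g)/\alpha,\ \ell\alpha\}\qquad\text{for all }g\in\mathbb R^d.\tag{7}$$

Now let $z=\alpha Su$ with $\|u\|\le2$, and let $v\in\partial f(\theta+z)$. Then $g=v+Az\in\partial\Phi(z)$, and
$$z^\top Az\le4\alpha^2\xi,\qquad\|S^\top Az\|\le2\alpha\xi,\qquad\|Az\|\le2\alpha\sqrt{\ell\xi}\le\alpha(\ell+\xi).$$
Hence $\|S^\top g\|\le\|S^\top v\|+2\alpha\xi$. The equality case of the Fenchel inequality gives
$$\Phi^*(g)=\langle v,z\rangle+\tfrac12z^\top Az+f(\theta)-f(\theta+z)\le2\alpha\|S^\top v\|+2\alpha^2\xi+\big(f(\theta)-f(\theta+z)\big)_+.$$
Substituting both bounds into (7) and using $\|v\|\le\|g\|+\|Az\|$ proves the lemma. $\square$

### A.3 Convergence analysis for sMSS algorithm

We first show that the inner loop turns approximate minimization into a small slope at a fine scale. Put $r_j=2^{-j}$. Since $\|u_j\|\le2-2r_j$, every ball $B(u_j,2r_j)$ lies in $B(0,2)$.

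**Lemma 5.** *Let $\phi$ be $\zeta$-weakly convex, and $M$-Lipschitz on $B(0,2)$. Let $u_0,\dots,u_J$ be produced by the inner loop of Algorithm 1, and set*
$$\sigma_j=\frac{\phi(u_j)-\min_{B(u_j,r_j)}\phi}{r_j},\qquad D=\phi(0)-\phi(u_J).$$
*Then $\mathbb E\sigma_J\le\mathbb ED+50\zeta+24J\tau M$.*

**Proof of Lemma 5.** Let $\eta_j=\phi(u_{j+1})-\min_{B(u_j,r_j)}\phi$. For $y\in B(u_{j+1},r_j/2)$ we have $\|y-u_j\|\le\frac32r_j$, so $\frac13u_j+\frac23y\in B(u_j,r_j)$. Weak convexity yields
$$\phi(u_{j+1})-\eta_j\le\tfrac13\phi(u_j)+\tfrac23\phi(y)+\tfrac14\zeta r_j^2.$$
Minimizing over $y$ and rearranging,
$$\sigma_{j+1}\le\frac{\phi(u_j)-\phi(u_{j+1})}{r_j}+\frac{3\eta_j}{r_j}+\zeta r_j.$$
The first term on the right is at most $\sigma_j$ for every $j$, and at most $D$ for $j=0$. Therefore
$$\sigma_J\le D+\sum_{j<J}\Big(\frac{3\eta_j}{r_j}+\zeta r_j\Big).$$
Lemma 1 gives $\mathbb E\eta_j\le8\zeta r_j^2+8\tau Mr_j$. Since $\sum_jr_j\le2$, the claim follows. $\square$

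**Proof of Lemma 3.** Condition on $\theta^t=\theta$ and drop the index $t$. Let $X$ and $Y$ be the suprema of $\|v\|$ and $\|S^\top v\|$, respectively, over all $v\in\partial f(\theta+\alpha Su)$ with $\|u\|\le2$. The chain rule for finite convex functions gives
$$\partial\phi(u)=\alpha S^\top\partial f(\theta+\alpha Su).$$
Given $S$, Lemma 5 therefore applies with $\zeta=\alpha^2\xi$ and $M=\alpha Y$.

We next use Ekeland's perturbation argument. For $\sigma>\sigma_J$, any minimizer of $\phi+\sigma\|\cdot-u_J\|$ on $B(u_J,r_J)$ is interior, because the boundary values exceed $\phi(u_J)$. At that point, $\phi$ has a subgradient of norm at most $\sigma$. Let $\sigma\downarrow\sigma_J$ and use compactness and the closed graph of $\partial\phi$. We obtain $\bar u\in B(u_J,r_J)$ and $v\in\partial f(\theta+\alpha S\bar u)$ with
$$\alpha\|S^\top v\|\le\sigma_J,\qquad\phi(0)-\phi(\bar u)\le D+r_J\sigma_J\le D+\sigma_J.$$
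The point $\theta+\alpha S\bar u$ is within $\alpha\|S\|/\kappa$ of $\theta^{t+1}$. Writing $\mathcal E$ for the event of Lemma 2, we conclude that
$$\mathcal R_\beta(\theta^{t+1})\le\frac{5\sigma_J+D}\alpha+\alpha(9\xi+2\ell)+X\mathbf 1_{\mathcal E^c}+\frac{\beta\alpha\|S\|}\kappa.$$

We have $\mathbb E\xi\le5\ell$ and $\mathbb E\|S\|^2\le\mathbb E\|S\|_F^2=d$. The parameters of the algorithm satisfy $120J\tau=1/(2\kappa)$ and $\mathbb P(\mathcal E^c)^{1/2}\le1/(2\kappa)$. Lemma 5 and the Cauchy–Schwarz inequality now give
$$\mathbb E\mathcal R_\beta(\theta^{t+1})\le\frac{6\,\mathbb ED}\alpha+1297\,\ell\alpha+\frac1\kappa\Big(\beta\alpha\sqrt d+\frac{\mathbb EY+(\mathbb EX^2)^{1/2}}2\Big).\tag{8}$$

(i) Take $\beta=L$. Smoothness gives
$$X\le\|\nabla f(\theta)\|+2L\alpha\|S\|,\qquad Y\le\|S^\top\nabla f(\theta)\|+2L\alpha\|S\|^2.$$
Since $\mathbb E\|S^\top\nabla f(\theta)\|^2=\|\nabla f(\theta)\|^2$, both $\mathbb EY$ and $(\mathbb EX^2)^{1/2}$ are at most $\|\nabla f(\theta)\|+2dL\alpha$. The last term of (8) is thus at most $3\ell\alpha+\|\nabla f(\theta)\|/\kappa$.

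(ii) Here $X\le G$ and $Y\le G\|S\|$, so the last term of (8) is at most $\ell\alpha+\sqrt d\,G/\kappa$.

Taking the expectation over $\theta^t$ completes both cases. $\square$

**Proof of Theorem 1.** The decreases $D_t$ are nonnegative and sum to at most $\Gamma$. Hence
$$\sum_{t=1}^T\frac{D_t}{\alpha_t}\le\frac{\Gamma\sqrt T}{\alpha_0},\qquad\sum_{t=1}^T\alpha_t\le2\alpha_0\sqrt T.\tag{9}$$
Let $g_t=\mathbb E\|\nabla f(\theta^t)\|$. Smoothness and monotonicity imply $g_t\le\sqrt{2L\Gamma}$. Summing Lemma 3(i) and using $\kappa\ge2$, we obtain
$$\frac12\sum_{t=1}^Tg_{t+1}\le\Big(\frac{6\Gamma}{\alpha_0}+2600\,\ell\alpha_0\Big)\sqrt T+\frac{g_1}\kappa.$$
Finally, $\kappa^2\ge2L/\ell$, so $g_1/\kappa\le\sqrt{\ell\Gamma}\le\frac12(\Gamma/\alpha_0+\ell\alpha_0)$. Dividing by $T/2$ gives the result. $\square$

**Proof of Theorem 2.** Average Lemma 3(ii) over $t=1,\dots,T$ and apply (9). $\square$

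## B LOWER BOUND FOR COMPARISON-BASED ALGORITHMS

**Proof of Theorem 3.** We build a normalized instance on $\mathbb R^n$ and rescale it at the end. The instance ignores the other $d-n$ coordinates.

*The instance.* Put $q=k+1$. Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Independently, draw $z_1,\dots,z_q$ i.i.d. from $\mathcal N(0,I_n/n)$, and let $\bar z$ be their mean. With $P$ as in Remark 2, define
$$w_i=v+20q(z_i-\bar z),\qquad f(x)=P(x)+\max_{i\le q}\langle-w_i,x\rangle.$$
The $w_i$ average to $v$, so $f(x)\ge P(x)-\langle v,x\rangle\ge-\frac12$, while $f(0)=0$.

Let $Z=\operatorname{span}\{z_i-\bar z\}$, which has dimension at most $k$. After mollification, the Hessian of the maximum has range in $Z$, and that of $P$ lies between $0$ and $I_n$. So $f$ is convex and satisfies Assumption 1 with $A=0$ and $\Lambda=n$.

Let $x_0$ be the projection of $v$ onto $Z^\perp$. Rotation invariance gives $\mathbb E(1-\|x_0\|^2)\le k/n\le\frac1{32}$. Also $\mathbb E\sum_i\|z_i-\bar z\|^2=k$. By Markov's inequality, with probability at least $\frac78$,
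$$\|x_0\|^2\ge\tfrac12\qquad\text{and}\qquad\max_i\|z_i-\bar z\|\le4\sqrt k.\tag{10}$$
On this event, $f$ is $83q^{3/2}$-Lipschitz and $f(x_0)=-\frac12\|x_0\|^2\le-\frac14$.

*Stationary points are correlated with $v$.* Assume (10), and suppose that $\operatorname{dist}(0,\partial f(x))\le\frac18$. Convexity gives $f(x)\le f(x_0)+\frac18(\|x\|+1)$, and therefore
$$\langle v,x\rangle\ge P(x)+\tfrac18-\tfrac18\|x\|.$$
Since $P\ge0$, this forces $\|x\|\ge\frac19$. Since $P(x)\ge\frac12\|x\|-\frac18$, it also forces $\langle v,x\rangle\ge\frac38\|x\|$. Any $\hat\theta$ with $\|\hat\theta-x\|\le\frac1{72}\le\frac18\|x\|$ then satisfies
$$\langle v,\hat\theta\rangle>\tfrac15\|\hat\theta\|.\tag{11}$$

Consider an algorithm that finds a $(\frac1{72},\frac18)$-stationary point with probability at least $\frac12$ whenever (10) holds. Its output satisfies (11) with probability at least $\frac7{16}>\frac25$. Fix a random seed for which this remains true. The output is now a function of the replies $O=(o_1,\dots,o_Q)$.

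For an independent copy of $v$, Hoeffding's inequality bounds the probability of (11) by $e^{-n/50}$. The data-processing inequality for relative entropy thus bounds the mutual information from below:
$$I(v;O)\ge\frac25\cdot\frac n{50}-\ln2.\tag{12}$$

*Comparisons reveal little about $v$.* We claim that
$$I(v;O)\le\frac n{800}+\frac{2Q}q\ln(eq).\tag{13}$$
For $q=1$, this follows from $I(v;O)\le Q\ln3$. For $q\ge2$, write $w_{-i}=(w_j)_{j\ne i}$ and let $\mathsf H$ denote entropy. For each $i$, the chain rule gives
$$I(v;O)\le I(v;w_{-i})+\sum_{t=1}^Q\mathsf H(o_t\mid o_1,\dots,o_{t-1},w_{-i}).\tag{14}$$

Given $v$, the $n$ coordinate slices of $w_{-i}$ are independent Gaussian vectors in $\mathbb R^k$. Slice $l$ has mean $v_l\mathbf 1$ and covariance
$$\Sigma=\frac{400q^2}n\Big(I_k-\frac1q\mathbf 1\mathbf 1^\top\Big),\qquad\text{so that}\qquad\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{nk}{400q}.$$
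Mutual information is at most the expected relative entropy to any fixed reference law. Taking the centered Gaussian with the same covariance as reference, we get
$$I(v;w_{-i})\le\tfrac12\|v\|^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\frac n{800}.$$

Let $f_{-i}$ be $f$ with the $i$-th piece omitted. It is determined by $w_{-i}$, and it agrees with $f$ except where piece $i$ is the unique maximizer. The $t$-th queried pair is determined by the earlier replies. Predict $o_t$ by comparing $f_{-i}$ on this pair, and let $p_{t,i}$ be the probability of error. Each of the two points has at most one unique maximizer, so $\sum_ip_{t,i}\le2$.

Fano's inequality for three outcomes bounds the $t$-th entropy in (14) by $p_{t,i}\ln(2e/p_{t,i})$. The function $p\mapsto p\ln(2e/p)$ is concave and increasing on $[0,1]$. Averaging (14) over $i$ therefore proves (13).

Since $n\ge400$, (12) and (13) imply
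$$\frac{2Q}q\ln(eq)\ge\frac n{125}-\frac n{800}-\ln2\ge\frac n{200}.$$

*Rescaling.* Replace $f$ by $2\Gamma f(4\varepsilon x/\Gamma)$. The initial gap is then at most $\Gamma$, and the curvature parameter is $32\varepsilon^2n/\Gamma\le\Lambda$. On the event (10), the Lipschitz constant is at most $664q^{3/2}\varepsilon\le G$. Because $\delta\le\Gamma/(288\varepsilon)$, a $(\delta,\varepsilon)$-stationary point of the rescaled function gives a $(\frac1{72},\frac18)$-stationary point of $f$. Hence $Q\ge qn/(400\ln(eq))$. $\square$
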